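# Asymmetry Conversion Rates beyond Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional systems and compact Lie groups, the optimal i.i.d. conversion rate in the resource theory of asymmetry is determined by a family of quantum Fisher informations. In infinite dimensions these quantities can all diverge. We introduce single-copy measures that are always finite, which we call truncated skew informations. They bound the rate between arbitrary states on separable Hilbert spaces, for any second countable locally compact group. We prove that the bound is the exact rate under three conditions: finitely many input copies admit a covariant measurement of the group element, the input orbit is doubling, and the target satisfies a Lindeberg condition. The first is automatic for compact groups. The last holds for every target of finite rank and, for Lie groups, for every target of finite skew information. As applications, we determine the coherence cost and the distillable coherence of every periodic state without moment assumptions. We also find classes of mixed states with infinite Fisher information whose conversion theory is reversible, including dephased photons from spontaneous emission.

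## 1 Introduction

Under a conservation law, a superposition of different values of the conserved quantity cannot be created for free. Wigner and Yanase [1] quantified such superpositions by the skew information, and Hansen [2] extended it to the family of metric adjusted skew informations. The resource theory of asymmetry [3, 4] poses the corresponding operational question: how many copies of one state can symmetric dynamics produce per copy of another?

For time translations, the rate between periodic pure states is a ratio of variances, and the coherence cost of a mixed state is its quantum Fisher information [3, 5]. Generic mixed states nevertheless have no distillable coherence [6]. Yamaguchi and Tajima [7] showed that smoothing turns every metric adjusted skew information into an asymptotic monotone. They evaluated it on i.i.d. pure states with a finite third moment, and deduced bounds on the cost and the distillable coherence. Exact rates were later found for pure states under compact Lie groups [8] and for unknown mixed qubits [9]. The strongest result so far is again due to Yamaguchi and Tajima [10]: for finite-dimensional systems and compact Lie groups, a one-parameter family of Fisher information matrices determines every i.i.d. rate.

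Many clocks and reference frames lie outside this theorem. Oscillators are infinite-dimensional, and the time translations of a wave packet form a noncompact group. There is also a more basic obstacle. A photon emitted by an excited atom has, in the usual Markov approximation, a Lorentzian spectrum. All of its skew informations are infinite, so their ratios say nothing about conversion between two such photons.

In this paper we determine conversion rates without assuming that any Fisher information exists. The idea is to move the smoothing of [7] from many copies to a single copy, and to replace the derivative of the state by finite differences. The resulting measures bound the rate for all states (Theorem 1). They give the exact rate under two conditions on the input and a Lindeberg condition on the target (Theorem 2). Three consequences follow.

- The formula of [10] holds in any dimension for states of finite skew information. The group may be any Lie group for which the input admits a covariant measurement (Theorem 5).
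- For finite-rank clocks with power-law energy tails of a common exponent below two, the rate is fixed by the tail weights, however mixed the states are. This requires compatible periods, and an input that is periodic or has absolutely continuous spectrum (Theorem 7).
- Piecewise regular wave packets with sharp edges, including mixed states of infinite rank, are reversibly interconvertible (Theorem 8).

The proofs use several earlier ideas. Reduction to a local problem under a metric dimension condition follows Le Cam [11], and finite differences are familiar from nonregular estimation [12, 13]. Gaussian limits of regular quantum models were developed in [14, 15]. Their comparison through the one-parameter family is due to [10], and resembles Ameur's theorem on Hilbert couples [16]. We also use minimization over purifications [17] and the duality between a channel and its complement [18]. Our main technical step is a trace-norm conversion through a Gaussian limit that needs neither differentiability nor a bound on the dimension.

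Section 2 fixes the setting. Section 3 defines the measures and states the main theorems. Section 4 treats finite skew information, and Section 5 treats infinite Fisher information. The longer proofs are in the appendices.

## 2 Resource theory of asymmetry

### 2.1 Definition

Let $G$ be a second countable locally compact group. A system is a separable Hilbert space with a strongly continuous, possibly projective, unitary representation $U$. We write $\rho_g=U_g\rho U_g^\dagger$ and $\mathrm{Sym}(\rho)=\{g:\rho_g=\rho\}$. For $G=\mathbb R$ or $U(1)$ we have $U_t=e^{-iHt}$. The group acts on copies by the tensor power, and a channel is covariant if it intertwines the input and output actions.

A rate $r\ge0$ is achievable if there are covariant channels $\mathcal E_n$ with
$$\|\mathcal E_n(\rho^{\otimes n})-\sigma^{\otimes\lceil rn\rceil}\|_1\to0. \tag{1}$$
The supremum of the achievable rates is $R(\rho\to\sigma)$.

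The Bures distance of positive trace-class operators is defined by $B(\tau,\tau')^2=\mathrm{Tr}\,\tau+\mathrm{Tr}\,\tau'-2\|\sqrt\tau\sqrt{\tau'}\|_1$. By Uhlmann's theorem, it is the least distance between purifications. For states, $B=B(\rho,\sigma)$ satisfies the standard inequalities
$$B^2\le\|\rho-\sigma\|_1\le2B,\qquad B(\rho^{\otimes n},\sigma^{\otimes n})\le\sqrt n\,B,\qquad B\le\|\sqrt\rho-\sqrt\sigma\|_2\le\sqrt2\,B. \tag{2}$$
Inner products are antilinear in the first argument. The constant $C$ may change from line to line.

### 2.2 Metric adjusted skew informations and their divergence

Let $G$ be a Lie group with Lie algebra $\mathfrak g$. We say that $\rho$ has *finite skew information* if $\theta\mapsto\sqrt{\rho_{\exp\theta}}$ is differentiable at $0$ in Hilbert–Schmidt norm. For time translations, this means that the Wigner–Yanase information $\frac12\|[H,\sqrt\rho]\|_2^2$ is finite. By (2) and the spectral theorem, it is then equivalent to $B(\rho,\rho_t)=O(|t|)$.

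For such a state, let $\partial_z\rho$ be the derivative of $\rho_{\exp\theta}$, extended complex-linearly to $z\in\mathfrak g_{\mathbb C}$. With $\rho=\sum_i\lambda_i|i\rangle\langle i|$ and $0<q<1$, put
$$\mathcal F^q_\rho(z)=\sum_{\lambda_i+\lambda_j>0}\frac{|\langle i|\partial_z\rho|j\rangle|^2}{q\lambda_i+(1-q)\lambda_j}. \tag{3}$$
These are the Fisher information matrices of [8, 10]. For time translations, $I^q(\rho,H)=q(1-q)\mathcal F_\rho^q(1)$ is the metric adjusted skew information associated with
$$f(x)=\frac{2(1-q+qx)(q+(1-q)x)}{1+x}.$$
The usual quantum Fisher information is $4I^{1/2}$. For a pure state every $I^q$ equals the energy variance, so they all diverge when the variance does.

## 3 Truncated skew informations

For a state $\rho$ and a bounded operator $X$, let
$$\|X\|_{\rho,q}^2=(1-q)\,\mathrm{Tr}\,\rho X^\dagger X+q\,\mathrm{Tr}\,\rho XX^\dagger .$$
For a trace-class operator $\Delta$ and $0<\eta\le\infty$, define
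$$J^q_\eta(\rho,\Delta)=\sup_{\|X\|\le\eta}\left\{2\,\mathrm{Re}\,\mathrm{Tr}\,X^\dagger\Delta-\|X\|_{\rho,q}^2\right\}. \tag{4}$$
For $\eta=\infty$ the supremum runs over all bounded $X$, and $J^q_\infty(\rho,\partial_z\rho)=\mathcal F^q_\rho(z)$. For finite $\eta$, Fenchel duality gives
$$J^q_\eta(\rho,\Delta)=\inf_{\Delta'}\left\{J^q_\infty(\rho,\Delta')+2\eta\|\Delta-\Delta'\|_1\right\}.$$
The cutoff is therefore a penalized form of trace-norm smoothing.

For $\mathbf g\in G^k$ and $c\in\mathbb C^k$, the *truncated skew information* is
$$J^q_\eta(\rho;\mathbf g,c)=J^q_\eta\Big(\rho,\sum_{j=1}^kc_j(\rho_{g_j}-\rho)\Big). \tag{5}$$
It is finite for finite $\eta$, vanishes on symmetric states, and does not increase under covariant channels (Appendix A).

Given the input $\rho$, put $h(\mathbf g)=\max_jB(\rho,\rho_{g_j})$. Call $r\ge0$ *admissible* if, for every $k$, $c\in\mathbb C^k$, $q\in(0,1)$ and $\epsilon>0$, there is $\delta>0$ such that
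$$r\,J^q_\delta(\sigma;\mathbf g,c)\le J^q_\epsilon(\rho;\mathbf g,c)+\epsilon\,h(\mathbf g)^2\qquad\text{whenever }h(\mathbf g)\le\delta. \tag{6}$$
Let $R_*(\rho,\sigma)$ be the supremum of the admissible $r$. Its definition involves only one copy of each state. For $r>0$, the case $h=0$ of (6) says that $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$.

**Theorem 1.** *For all states $\rho$ and $\sigma$, we have $R(\rho\to\sigma)\le R_*(\rho,\sigma)$.*

For the reverse inequality we use three conditions.

**(F) Frame.** For some $l_0$, the system of $l_0$ input copies admits a POVM $M$ on $G$ that is covariant: $U_g^{\otimes l_0}M(A)U_g^{\dagger\otimes l_0}=M(gA)$.

**(D) Doubling.** In the pseudometric $d(g,g')=B(\rho_g,\rho_{g'})$, every ball of sufficiently small radius is covered by a bounded number of balls of half that radius.

**(L) Lindeberg.** There are bounded operators $x_g$ such that, as $g\to e$ and with $\ell=B(\sigma,\sigma_g)$,
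$$\|x_g\|\to0,\qquad\|x_g\sqrt\sigma\|_2=O(\ell),\qquad B\big(\sigma_g,(1+x_g)\sigma(1+x_g)^\dagger\big)=o(\ell). \tag{7}$$

Condition (F) holds for compact $G$, with $M$ equal to Haar measure times the identity. It holds for $G=\mathbb R$ if $H$ has absolutely continuous spectrum, because $U$ then embeds in a multiple of the translations of $L^2(\mathbb R)$. Condition (L) says that a small group element acts, to leading order, as a filter close to the identity.

**Theorem 2.** *If the input satisfies (F) and (D), and the target satisfies (L), then*
$$R(\rho\to\sigma)=R_*(\rho,\sigma).$$

The input need not satisfy (L), and neither state needs to have finite moments.

**Proposition 3.** *Every state of finite rank satisfies (L). If $G$ is a Lie group, every state of finite skew information satisfies (L), and it satisfies (D) whenever (F) holds.*

The next lemma evaluates the measures in all our examples.

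**Lemma 4.** *Fix a state $\sigma$, and fix $q$, $c$ and $\eta\in(0,1]$. Consider sequences of numbers $\ell\to0$, states $\tau_1,\dots,\tau_k$, and operators $x_1,\dots,x_k$, such that each pair $(\tau_j,x_j)$ satisfies (7) in place of $(\sigma_g,x_g)$. Put $\Delta=\sum_jc_j(\tau_j-\sigma)$ and $\Delta_0=\sum_jc_j(x_j\sigma+\sigma x_j^\dagger)$. Then, with $C$ independent of $\eta$,*
$$-o(\ell^2)\le J^q_\eta(\sigma,\Delta)-J^q_\infty(\sigma,\Delta_0)\le C\eta\ell^2+o(\ell^2), \tag{8}$$
$$4B(\sigma,\tau_j)^2=J_\infty^{1/2}(\sigma,x_j\sigma+\sigma x_j^\dagger)+o(\ell^2). \tag{9}$$
*If also $\|x_j^\dagger\sqrt\sigma\|_2=o(\ell)$ for all $j$, then*
$$J^q_\infty(\sigma,\Delta_0)=\frac{\|\sum_jc_jx_j\sqrt\sigma\|_2^2}{1-q}+\frac{\|\sum_j\bar c_jx_j\sqrt\sigma\|_2^2}{q}+o(\ell^2). \tag{10}$$

Under (F) and the inclusion $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$, it suffices to check (6) for tuples tending to the identity (Lemma 11). We use this reduction throughout Sections 4 and 5.

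## 4 Truncated skew informations and the asymptotic conversion theory

### 4.1 States of finite skew information

**Theorem 5.** *Let $G$ be a Lie group, let (F) hold, and let $\rho,\sigma$ have finite skew information. If $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$, then*
$$R(\rho\to\sigma)=\sup\{r:\mathcal F_\rho^q(z)\ge r\mathcal F_\sigma^q(z)\text{ for all }q\in(0,1),\ z\in\mathfrak g_{\mathbb C}\}.$$
*Otherwise the rate is zero.*

For finite dimensions and compact $G$, this is Theorem 1 of [10]. We do not use that theorem.

*Proof.* The last assertion follows from Theorem 1. Assume the inclusion, and let $\mathfrak m\subset\mathfrak g$ be a complement of the Lie algebra of $\mathrm{Sym}(\rho)$. It suffices to consider $g_j=\exp\theta_j$ with small $\theta_j\in\mathfrak m$. For these, $h\asymp t:=\max_j|\theta_j|$.

Put $z=\sum_jc_j\theta_j$. For either state, (8) and (B3) below give
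$$\mathcal F^q(z)-o(t^2)\le J^q_\eta\le\mathcal F^q(z)+C\eta t^2+o(t^2).$$
Every direction in $\mathfrak m_{\mathbb C}$ occurs with $c=(1,i)$. Hence $r$ is admissible exactly when $\mathcal F^q_\rho\ge r\mathcal F^q_\sigma$ on $\mathfrak m_{\mathbb C}$ for all $q$. Both derivatives vanish on the Lie algebra of $\mathrm{Sym}(\rho)$, so this is the stated condition. Now apply Proposition 3 and Theorem 2. ∎

### 4.2 Coherence cost and distillable coherence

Let $G=U(1)$, and let $\phi$ be the coherence bit $(|0\rangle+|1\rangle)/\sqrt2$ with Hamiltonian $|1\rangle\langle1|$. We rescale time so that the state of interest has period $2\pi$. Put $C_{\rm cost}(\rho)=1/R(\phi\to\rho)$ and $C_{\rm dist}(\rho)=R(\rho\to\phi)$.

**Corollary 6.** *Let $\rho$ be any state of period $2\pi$, with support projector $\Pi$. If $\rho$ has finite skew information, then*
$$C_{\rm cost}(\rho)=4I^{1/2}(\rho,H),\qquad C_{\rm dist}(\rho)=4\inf_qI^q(\rho,H)=4\|(1-\Pi)[H,\sqrt\rho]\|_2^2 .$$
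*Otherwise both quantities are infinite.*

In particular, the single-copy bounds on distillable coherence in [7], optimized over the metric, are tight in every dimension.

*Proof.* Suppose that the skew information is finite, and let $\Xi$ be the derivative of $\sqrt{\rho_t}$. Then
$$I^q=\sum_{\lambda_i+\lambda_j>0}\frac{q(1-q)(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}{q\lambda_i+(1-q)\lambda_j}\,|\Xi_{ij}|^2 .$$
The coefficients are concave in $q$ and at most one, and the sum is symmetric under $q\leftrightarrow1-q$. Its maximum is therefore at $q=1/2$. By dominated convergence, its infimum is $\lim_{q\to0}I^q=\|(1-\Pi)\Xi\|_2^2$. Since $I^q(\phi)=1/4$, Theorem 5 gives both formulas.

Now suppose that the skew information is infinite. A positive rate from $\phi$ would force $B(\rho,\rho_t)=O(|t|)$ by (A3) below, so the cost is infinite.

For distillation, average each copy over a narrow Gaussian time shift. This is a covariant operation. The resulting state $\rho'$ has the same period, and $B(\rho',\rho'_t)=O(|t|)$ by data processing from the Gaussian location family. Its quantum Fisher information $F'$ diverges as the width tends to zero. Otherwise the bound $\|\sqrt{\rho'_t}-\sqrt{\rho'}\|_2\le|t|\sqrt{F'/2}$ would pass to $\rho$.

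Choose a bounded Hermitian $X$ with $\mathrm{Tr}\,\rho'X^2=1$ and $(\mathrm{Tr}\,X\partial\rho')^2\ge F'/2$. By Lemma 14, half of the copies locate the time to $O(n^{-1/2})$ with high probability. Undo this estimate on the other half and measure $X$ on each copy. The sample mean determines the remaining shift with an error of order $(nF')^{-1/2}$.

Preparing $\lceil rn\rceil$ coherence bits at the estimated time then has error $O(\sqrt{r/F'})$, and averaging the protocol over $U(1)$ makes it covariant. Since $F'$ can be arbitrarily large, every $r$ is achievable. ∎

## 5 Applications

### 5.1 Power-law energy tails

Let $p$ be the energy distribution of $\rho$. We say that it has tail exponent $\alpha$ and weights $\kappa_\pm$ if $y^\alpha p(\pm E>y)\to\kappa_\pm$ as $y\to\infty$, with $0<\kappa_++\kappa_-<\infty$.

**Theorem 7.** *Let $G=U(1)$, or let $G=\mathbb R$ with an input Hamiltonian of absolutely continuous spectrum. Let $\rho,\sigma$ have finite rank, with $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$. Suppose that they have the same tail exponent $\alpha\in(0,2)$, with weights $\kappa_\pm$ and $\kappa'_\pm$ respectively. Then*
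$$R(\rho\to\sigma)=\min\{\kappa_+/\kappa_+',\ \kappa_-/\kappa_-'\},$$
*where a term with zero denominator is omitted.*

*Proof.* Write $t_j=tu_j$ with $t>0$ and $\max_j|u_j|=1$, and put $P(y)=\sum_jc_j(e^{-iu_jy}-1)$. These functions are equicontinuous and satisfy $|P(y)|^2\le C\min(1,y^2)$. The tail assumption therefore gives, uniformly in $u$,
$$t^{-\alpha}\int|P(tE)|^2\,p(dE)\to\int|P|^2d\nu,\qquad\nu(dy)=\alpha\,\kappa_{\mathrm{sgn}\,y}\,|y|^{-1-\alpha}dy .$$
In particular, $\ell(t):=\|(U_t-1)\sqrt\rho\|_2\asymp|t|^{\alpha/2}$.

The unit vectors $(U_t-1)\sqrt\rho/\ell(t)$ tend weakly to zero. Indeed, their overlap with any Hilbert–Schmidt operator in the domain of left multiplication by $H$ is $O(|t|/\ell(t))$. Since the support projector $\Pi$ has finite rank, it follows that $\|\Pi(U_t-1)\sqrt\rho\|_2=o(\ell)$.

Thus $x_t=(1-\Pi)U_t\Pi$ satisfies all hypotheses of Lemma 4, with $x_t^\dagger\sqrt\rho=0$. Equations (9) and (10) give $B(\rho,\rho_t)\sim\ell(t)$, so (D) holds by Lemma 11. Equations (8) and (10) give
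$$t^{-\alpha}J^q_\eta(\rho;\mathbf t,c)=\int\left[\frac{|P(y)|^2}{1-q}+\frac{|P(-y)|^2}{q}\right]\nu(dy)+O(\eta)+o(1).$$
The same holds for $\sigma$, with a measure $\nu'$. Hence $r$ is admissible if and only if $\int|P|^2d\nu\ge r\int|P|^2d\nu'$ for all $P$. For necessity, multiply by $1-q$ and let $q\to1$. By homogeneity of $\nu$ and $\nu'$, the normalization of $u$ can be dropped.

The functions $P$ are dense in $L^2(|y|^{-1-\alpha}dy)$. To see this, let $f$ be orthogonal to all of them. For every $v$, the finite measure $(1-\cos vy)\bar f(y)|y|^{-1-\alpha}dy$ then has zero Fourier transform, so $f=0$.

Admissibility is therefore equivalent to $\nu\ge r\nu'$. Proposition 3 and Theorem 2 complete the proof. ∎

For Hamiltonians bounded below, the rate is simply $\kappa_+/\kappa_+'$. Conversion is then reversible whenever the hypotheses hold in both directions. For pure states this agrees with what classical stable limit laws suggest. For mixed states it contrasts with the finite-dimensional theory, which is generically irreversible [6, 10].

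### 5.2 Wave packets with sharp edges

Let $\mathbb R$ act on $L^2(\mathbb R)$ by translation. Call a state *sharp-edged* if it has a purification of the form $\Psi(s)=V_s\Phi(s)$, where:

- $V$ is a strongly continuous unitary group on an auxiliary Hilbert space;
- $\Phi$ takes values in that space, and is of Sobolev class $H^1$ on each interval cut out by finitely many points $s_i$;
- the jumps $v_i=\Phi(s_i+)-\Phi(s_i-)$ satisfy $\kappa(\rho):=\sum_i\|v_i\|^2>0$.

The group $V$ allows for arbitrary random frequency shifts.

**Theorem 8.** *For sharp-edged states, $R(\rho\to\sigma)=\kappa(\rho)/\kappa(\sigma)$.*

*Proof.* The vector $\Psi_t(s)=V_s\Phi(s-t)$ purifies $\rho_t$. Let $\chi_t$ be $\mathrm{sgn}(t)$ times the indicator of the interval between $0$ and $t$, and let $\chi_{i,t}$ be its translate by $s_i$. Away from the jumps, translation changes $\Phi$ by $O(|t|)$ in $L^2$. Hence
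$$\Psi_t-\Psi=-\sum_i\chi_{i,t}\otimes V_{s_i}v_i+o(|t|^{1/2}).$$
With $w=|t|^{1/2}$, put
$$\beta_i=w^{-1}\big(1_{[s_i,s_i+w]}-1_{[s_i-w,s_i]}\big),\qquad x_t=-\sum_i|\chi_{i,t}\rangle\langle\beta_i| .$$
Then $\|x_t\|=O(|t|^{1/4})$. Since $\int\beta_i\Psi\to V_{s_i}v_i$, we have $x_t\Psi=\Psi_t-\Psi+o(|t|^{1/2})$. Since $\Phi$ is bounded, $\|x_t^\dagger\Psi\|=O(|t|^{3/4})$.

All parts of Lemma 4 therefore apply with $\ell^2=\max_j|t_j|$, and
$$\Big\|\sum_jc_jx_{t_j}\Psi\Big\|^2=\kappa(\rho)\Big\|\sum_jc_j\chi_{t_j}\Big\|^2+o(\ell^2).$$
In particular $B(\rho,\rho_t)^2\sim\kappa(\rho)|t|$, so $\kappa$ depends only on the state. The position measurement gives (F), and (D) and (L) follow.

Up to the errors in (8), the truncated skew informations of $\rho$ and $\sigma$ are $\kappa(\rho)$ and $\kappa(\sigma)$ times the same function. For $k=1$ and $c=1$ that function is of order $\ell^2$. Thus $R_*=\kappa(\rho)/\kappa(\sigma)$, and Theorem 2 applies. ∎

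For example, a photon from an emitter with decay rate $\Gamma$ and dephasing rate $\gamma$ has the kernel
$$\rho_{\Gamma,\gamma}(s,s')=\Gamma\,e^{-\Gamma(s+s')/2-\gamma|s-s'|},\qquad s,s'>0 .$$
Take $\Phi(s)=\sqrt\Gamma e^{-\Gamma s/2}1_{s>0}\,v$, where $\langle v,V_sv\rangle=e^{-\gamma|s|}$. Then $\kappa=\Gamma$, so
$$R(\rho_{\Gamma,\gamma}\to\rho_{\Gamma',\gamma'})=\Gamma/\Gamma' .$$
The purity $\Gamma/(\Gamma+2\gamma)$ may be arbitrarily small. Covariant operations still turn such photons into pure ones with the same decay rate, asymptotically one for one.

### 5.3 Necessity of a condition on the target

Condition (L) cannot simply be deleted from Theorem 2. Take $G=U(1)$ and $\rho=\sigma=\bigoplus_{k\ge1}2^{-k}\phi_k$, where $\phi_k$ is an equal superposition of two levels with gap $4^{k-1}$. Near $t=0$, both
$$\|\rho_t-\rho\|_1=2\sum_k2^{-k}\big|\sin(4^{k-1}t/2)\big|,\qquad B(\rho,\rho_t)^2=2\sum_k2^{-k}\big(1-|\cos(4^{k-1}t/2)|\big)$$
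are of order $|t|^{1/2}$. Thus (F) and (D) hold. Also $J^q_\delta\le2\delta\|\Delta\|_1\le C\delta h^2$, so $R_*=\infty$. However, monotonicity of the fidelity at $t=n^{-2}$ gives $R(\rho\to\rho)=1$. In this example the timing information is carried by rare events, which the truncation discards.

## 6 Conclusions

Smoothing at the level of one copy gives skew informations that bound every i.i.d. conversion rate, and that determine it under (F), (D) and (L). For states of finite skew information they reduce to the Fisher family of [10]. When that family diverges, they single out other quantities, such as tail weights and decay rates, and the conversion theory of mixed states can become reversible.

We have not obtained a general formula for inputs without (F) or (D), or for targets without (L). Section 5.3 shows that the last case needs further monotones. Our achievability proof also uses compactness, so unlike that of [10] it gives no explicit error bound at finite $n$.

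## References

[1] E. P. Wigner and M. M. Yanase, Proc. Natl. Acad. Sci. USA **49**, 910 (1963).

[2] F. Hansen, Proc. Natl. Acad. Sci. USA **105**, 9909 (2008).

[3] G. Gour and R. W. Spekkens, New J. Phys. **10**, 033023 (2008).

[4] S. D. Bartlett, T. Rudolph, and R. W. Spekkens, Rev. Mod. Phys. **79**, 555 (2007).

[5] I. Marvian, Phys. Rev. Lett. **129**, 190502 (2022).

[6] I. Marvian, Nat. Commun. **11**, 25 (2020).

[7] K. Yamaguchi and H. Tajima, *Smooth metric adjusted skew information rates*, Quantum **7**, 1012 (2023).

[8] K. Yamaguchi, Y. Mitsuhashi, T. Shitara, and H. Tajima, arXiv:2411.04766.

[9] S. Kazi and I. Marvian, arXiv:2609.17311.

[10] K. Yamaguchi and H. Tajima, *Quantifying symmetry breaking with metric adjusted quantum geometric tensors*, arXiv:2609.11926.

[11] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory* (Springer, 1986).

[12] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981).

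[13] Y. Tsuda and K. Matsumoto, J. Phys. A **38**, 1593 (2005).

[14] M. Guţă and A. Jenčová, Commun. Math. Phys. **276**, 341 (2007).

[15] J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).

[16] Y. Ameur, Ark. Mat. **41**, 203 (2003).

[17] A. Fujiwara and H. Imai, J. Phys. A **41**, 255304 (2008).

[18] C. Bény and O. Oreshkov, Phys. Rev. Lett. **104**, 120501 (2010).

[19] H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).

## Appendix A. Properties of the truncated skew informations

Fix $q$ and $c$. For a tuple of states $\tau=(\tau_0,\dots,\tau_k)$, write $J_\eta(\tau)=J^q_\eta(\tau_0,\sum_jc_j(\tau_j-\tau_0))$.

This quantity does not increase when a channel $\Lambda$ is applied to all the states. Indeed, replace $X$ by $\Lambda^\dagger(X)$ in (4) and use the Kadison–Schwarz inequality. For finite $\eta$ it is also Lipschitz in trace norm, with a constant depending only on $c$ and $\eta$.

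Expanding optimal purifications gives, for positive trace-class $\omega,\omega'$ and $B=B(\omega,\omega')$,
$$|\mathrm{Tr}\,X^\dagger(\omega'-\omega)|\le B\big(\|X\sqrt\omega\|_2+\|X^\dagger\sqrt\omega\|_2\big)+\|X\|B^2 . \tag{A1}$$
Suppose that $B(\tau_0,\tau_j)\le h$ for all $j$ and that $\eta\le1$. Then (A1) gives $J_\eta(\tau)\le Ch^2$. It also shows that every $X$ with a nonnegative objective in (4) has $\|X\|_{\tau_0,q}\le Ch$.

**Lemma 9 (Approximate additivity).** *Suppose that $B(\tau_0,\tau_j)\le h$, $s=nh^2\le1$ and $0<\delta,\eta\le1$. With $C$ depending only on $q$ and $c$,*
$$nJ_\delta(\tau)-C\eta^{-3}s(s+\delta^2)\le J_\eta(\tau^{\otimes n})\le nJ_{2\eta}(\tau)+C\eta s . \tag{A2}$$

*Proof. Upper bound.* Choose optimal purifications $\Omega$ of $\tau_0$ and $\Omega_j=a\Omega+\zeta$ of $\tau_j$. Here $\zeta\perp\Omega$, $\|\zeta\|\le h$ and $0\le1-a\le h^2/2$. In $\Omega_j^{\otimes n}$, the terms with at least two factors $\zeta$ have total squared norm at most $s^2/2$. Hence
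$$\Omega_j^{\otimes n}=\Omega^{\otimes n}+\sum_i\Omega^{\otimes(i-1)}\otimes\zeta\otimes\Omega^{\otimes(n-i)}+O(s),$$
and the sum has norm at most $\sqrt s$. Taking reduced states gives
$$\Big\|\tau_j^{\otimes n}-\tau_0^{\otimes n}-\sum_i\tau_0^{\otimes(i-1)}\otimes(\tau_j-\tau_0)\otimes\tau_0^{\otimes(n-i)}\Big\|_1\le Cs .$$

Let $\|Y\|\le\eta$. Define $Y_i$ by taking the $\tau_0$-expectation of $Y$ on all sites except $i$ and subtracting the mean. Then $\|Y_i\|\le2\eta$. The $Y_i$ are projections of $Y$ onto mutually orthogonal subspaces, so $\sum_i\|Y_i\|_{\tau_0,q}^2\le\|Y\|^2_{\tau_0^{\otimes n},q}$. The objective of $Y$ therefore exceeds the sum of the objectives of the $Y_i$ by at most $C\eta s$.

*Lower bound.* Take $X$ with $\|X\|\le\delta$ and a nonnegative objective. Subtracting its $\tau_0$-mean does not decrease the objective, and leaves $\|X\|\le2\delta$. In every state $\tau_j$, the mean and both second moments of $X$ are then $O(h^2)$. For the mean this is (A1). For the second moments use $\|X\Omega_j\|\le\|X\Omega\|+2\delta h$, and likewise for $X^\dagger$.

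The sum $Y=\sum_iX_i$ has $n$ times the objective of $X$. Expand its fourth moments and group equal site indices. After summation, each group contributes $O(s)$, and a single group of four contributes $O(\delta^2s)$. Thus
$$\mathrm{Tr}\,\tau_j^{\otimes n}\big(|Y|^4+|Y^\dagger|^4\big)\le Cs(s+\delta^2).$$

Write $Y=V|Y|$ and put $Y'=V\min(|Y|,\eta)$. This decreases both quadratic terms in (4). For any state $\omega$, the Cauchy–Schwarz inequality and $(y-\eta)_+\le y^4/\eta^3$ give
$$|\mathrm{Tr}\,\omega(Y-Y')|\le\eta^{-3}\big(\mathrm{Tr}\,\omega|Y|^4\ \mathrm{Tr}\,\omega|Y^\dagger|^4\big)^{1/2}.$$
Testing with $Y'$ proves the bound. ∎

**Proof of Theorem 1.** Let $r>0$ be achievable, with errors $e_n\to0$ in (1). By covariance, the same channels convert $\rho_g$ into $\sigma_g$ with the same errors. If $\rho_g=\rho$, it follows that $\sigma_g=\sigma$. This proves (6) when $h=0$.

Next let $h=B(\rho,\rho_g)>0$ be small, and take $n=\lfloor1/(4h^2)\rfloor$. The inputs $\rho^{\otimes n}$ and $\rho_g^{\otimes n}$ are within Bures distance $1/2$, so the two targets are within distance $1$. Thus $\|\sqrt\sigma\sqrt{\sigma_g}\|_1^{\lceil rn\rceil}\ge1/2$, which gives
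$$B(\sigma,\sigma_g)\le C\,B(\rho,\rho_g)\qquad\text{for small }B(\rho,\rho_g). \tag{A3}$$

Now take a tuple $\mathbf g$ with $h=h(\mathbf g)>0$ small. Fix a small $s>0$ and put $n=\lfloor s/h^2\rfloor$. Apply, in order, the lower bound in (A2) to the target, trace-norm continuity, monotonicity, and the upper bound in (A2) to the input. Dividing by $n$ gives
$$rJ_\delta^q(\sigma;\mathbf g,c)\le J^q_{2\eta}(\rho;\mathbf g,c)+Ch^2\left[\eta+\frac{s+\delta^2}{\eta^3}+\frac{e_n}{s}\right].$$
Given $\epsilon$, first choose $\eta\le\epsilon/2$ small, then $s$, and finally $\delta$. Since $h\le\delta$ forces $n$ to be large, this yields (6). ∎

## Appendix B. The Lindeberg condition

The following lemma shows that the Fisher information of a small filter can be attained, or nearly attained, by operators of small norm. This holds both on the system and on its purifying environment.

**Lemma 10.** *Let $\Delta_0=a\sigma+\sigma b$ with $a,b$ bounded. Put*
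$$\gamma=\max\Big\{\frac{\|a\|}{1-q},\frac{\|b\|}{q}\Big\},\qquad E=\frac{\|a\sqrt\sigma\|_2^2}{1-q}+\frac{\|\sqrt\sigma b\|_2^2}{q}.$$
*Then $J:=J^q_\infty(\sigma,\Delta_0)\le E$, and the following hold.*

*(i) If $\eta>0$ and $\eta\ge5\gamma$, then $J^q_\eta(\sigma,\Delta_0)\ge J-2\gamma E/\eta$.*

*(ii) There is an operator $Y$ with $\|Y\|\le\gamma$ and*
$$J=\frac{\|a\sqrt\sigma+\sqrt\sigma Y\|_2^2}{1-q}+\frac{\|b^\dagger\sqrt\sigma-\sqrt\sigma Y^\dagger\|_2^2}{q}. \tag{B1}$$
*In particular, $\|\sqrt\sigma Y\|_2$ and $\|\sqrt\sigma Y^\dagger\|_2$ are at most $2\sqrt E$. If $q=1/2$ and $b=a^\dagger$, then $Y$ is anti-Hermitian.*

*Proof.* Put $a'=a/(1-q)$ and $b'=b/q$. The objective in (4) equals $E-\mathcal L(X)$, where
$$\mathcal L(X)=(1-q)\|(X-a')\sqrt\sigma\|_2^2+q\|\sqrt\sigma(X-b')\|_2^2 . \tag{B2}$$
Hence $J\le E$.

(i) Given $X$, put
$$M=X^\dagger(\eta^2+XX^\dagger)^{-1},\qquad X'=X-(X-b')M(X-a').$$
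We have $\|M\|\le1/(2\eta)$ and $\|X-XMX\|\le\eta/2$. Both $XM$ and $MX$ lie between $0$ and $1$. Therefore $\|X'\|\le\eta/2+2\gamma+\gamma^2/(2\eta)\le\eta$. Moreover,
$$X'-a'=(1-XM+b'M)(X-a'),\qquad X'-b'=(X-b')(1-MX+Ma').$$
It follows that $\mathcal L(X')\le(1+\gamma/2\eta)^2\mathcal L(X)$. Since $\inf\mathcal L\le\mathcal L(0)=E$, this proves (i).

(ii) Define the weak integral
$$Y=\int_0^\infty\sqrt\sigma e^{-tq\sigma}\,\big[(1-q)b-qa\big]\,\sqrt\sigma e^{-t(1-q)\sigma}\,dt .$$
The Cauchy–Schwarz inequality gives $\|Y\|\le\|(1-q)b-qa\|/(2\sqrt{q(1-q)})\le\gamma$. Work in an eigenbasis of $\sigma$, and put $D_{ij}=q\lambda_i+(1-q)\lambda_j$. For $D_{ij}>0$,
$$(a\sqrt\sigma+\sqrt\sigma Y)_{ij}=\frac{(1-q)\sqrt{\lambda_j}\,(\Delta_0)_{ij}}{D_{ij}},\qquad(\sqrt\sigma b-Y\sqrt\sigma)_{ij}=\frac{q\sqrt{\lambda_i}\,(\Delta_0)_{ij}}{D_{ij}} .$$
The remaining entries vanish. The right side of (B1) is thus $\sum|(\Delta_0)_{ij}|^2/D_{ij}=J$. The last two assertions follow from (B1) and the definition of $Y$. ∎

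**Proof of Lemma 4.** Use Lemma 10 with $a=\sum c_jx_j$ and $b=\sum c_jx_j^\dagger$. Then $\gamma\to0$ and $E=O(\ell^2)$. Apply (A1) to $(1+x_j)\sigma(1+x_j)^\dagger$ and $\tau_j$, and use $\|x_j\sigma x_j^\dagger\|_1=O(\ell^2)$. For $\|X\|\le1$ this gives
$$|\mathrm{Tr}\,X^\dagger(\Delta-\Delta_0)|\le o(\ell)\big(\|X\|_{\sigma,q}+\ell\big)+C\|X\|\ell^2 .$$
In either variational problem, a nonnegative objective forces $\|X\|_{\sigma,q}=O(\ell)$. Thus, uniformly for $\eta'\le1$,
$$|J^q_{\eta'}(\sigma,\Delta)-J^q_{\eta'}(\sigma,\Delta_0)|\le C\eta'\ell^2+o(\ell^2).$$
Taking $\eta'=\eta$ gives the upper bound in (8). Taking $\eta'\to0$ with $\gamma/\eta'\to0$, and using Lemma 10(i), gives the lower bound.

For (9), take $q=1/2$, $a=x_j$ and $b=x_j^\dagger$. Since $e^{-Y}$ is unitary, (B1) gives
$$B(\sigma,\tau_j)\le\|(1+x_j)\sqrt\sigma-\sqrt\sigma e^{-Y}\|_2+o(\ell)=\tfrac12\sqrt J+o(\ell).$$
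Conversely, (A1) gives $J^{1/2}_\eta(\sigma,\tau_j-\sigma)\le(4+2\eta)B(\sigma,\tau_j)^2$. Combine this with (8) and let $\eta\to0$.

Finally, under the extra hypothesis, (B2) gives $\mathcal L(a'+b')=o(\ell^2)$. This is (10). ∎

**Lemma 11.** *Assume (F). If $\rho_{g_n}\to\rho$, then $g_n=g_n'k_n$ with $g_n'\to e$ and $k_n\in\mathrm{Sym}(\rho)$.*

*Proof.* Let $\nu$ be the outcome distribution of $M$ in $\rho^{\otimes l_0}$, and choose a compact set $K$ with $\nu(K)>2/3$. Since $g_n\nu\to\nu$ in total variation, $g_nK$ eventually meets $K$. The sequence is therefore relatively compact. All its limit points lie in $\mathrm{Sym}(\rho)$, which proves the claim. ∎

**Proof of Proposition 3.** First let $\sigma$ have finite rank. There is a unitary $V$ on its support with $\|U_g\sqrt\sigma V-\sqrt\sigma\|_2=B(\sigma,\sigma_g)$. Put $x_g=(U_g\sqrt\sigma V-\sqrt\sigma)\sigma^{-1/2}$, with the inverse taken on the support. This satisfies (7), with zero error in the last condition.

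Now let $\sigma$ have finite skew information and support projector $\Pi$. Write $\sqrt{\sigma_{\exp\theta}}=\sqrt\sigma+\Xi_\theta+o(|\theta|)$. Positivity for both signs of $\theta$ gives $(1-\Pi)\Xi_\theta(1-\Pi)=0$.

In Hilbert–Schmidt norm, $\Xi_\theta\Pi$ is a limit of operators $x\sqrt\sigma$ with $x$ bounded. Similarly, $\Xi_\theta(1-\Pi)$ is a limit of operators $\sqrt\sigma Z=\sqrt\sigma(Z-Z^\dagger)$ with $Z=\Pi Z(1-\Pi)$ bounded. Make these approximations on a basis of $\mathfrak g$, and improve them sufficiently slowly as $\theta\to0$. We obtain operators $x_\theta$ and anti-Hermitian operators $y_\theta$, both tending to zero in norm, with
$$x_\theta\sqrt\sigma=\Xi_\theta\Pi+o(|\theta|),\qquad\sqrt\sigma y_\theta=\Xi_\theta(1-\Pi)+o(|\theta|).$$
Then $(1+x_\theta)\sqrt\sigma e^{y_\theta}=\sqrt{\sigma_{\exp\theta}}+o(|\theta|)$, so (7) holds with $\ell=|\theta|$.

The difference $x_\theta\sigma+\sigma x_\theta^\dagger-\partial_\theta\sigma$ has the form $\zeta\sqrt\sigma+\sqrt\sigma\zeta^\dagger$ with $\|\zeta\|_2=o(|\theta|)$. Since $\sqrt{J^q_\infty(\sigma,\cdot)}$ is a seminorm, the Cauchy–Schwarz inequality gives
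$$J^q_\infty\Big(\sigma,\sum_jc_j(x_{\theta_j}\sigma+\sigma x_{\theta_j}^\dagger)\Big)=\mathcal F^q_\sigma\Big(\sum_jc_j\theta_j\Big)+o\big(\max_j|\theta_j|^2\big). \tag{B3}$$

The kernel of $\theta\mapsto\Xi_\theta$ is the Lie algebra of $\mathrm{Sym}(\sigma)$. On a complement $\mathfrak m$, (2) therefore gives $B(\sigma,\sigma_{\exp\theta})\asymp|\theta|$. Every $g$ near $e$ lies in $\exp(\theta)\,\mathrm{Sym}(\sigma)$ for a small $\theta\in\mathfrak m$. This proves (L).

Under (F), Lemma 11 shows that a small ball of radius $t$ in the orbit lies in the image of $\{\theta\in\mathfrak m:|\theta|\le Ct\}$. The parametrization is Lipschitz, so (D) follows. ∎

## Appendix C. Local conversion

In this appendix, limits in $n$ are taken along a fixed free ultrafilter. The ultraproduct of Hilbert spaces consists of bounded sequences of vectors modulo null sequences.

We will use the following *diagonal argument*. Suppose that, for each $p$, some sequence meets finitely many limiting conditions to within $1/p$. Take the $p(n)$-th sequence at stage $n$, with $p(n)\to\infty$ sufficiently slowly. The resulting sequence meets the conditions exactly.

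### C.1 Extraction of collective modes

Let $N=N_n\to\infty$. Consider sequences of unit vectors $\Omega,\Omega_1,\dots,\Omega_k$ of a bipartite system $AA'$, with $\langle\Omega,\Omega_j\rangle\ge0$ and $\|\Omega_j-\Omega\|=O(N^{-1/2})$. Let $\mathcal K$ be the ultraproduct of the spaces $\Omega^\perp$. Let $\xi_j\in\mathcal K$ be the class of $\sqrt N$ times the component of $\Omega_j$ orthogonal to $\Omega$.

Call a bounded sequence $X$ of operators on $A$ *small* if $\|X\|\to0$, $\langle\Omega,X\Omega\rangle=0$, and both $\sqrt NX\Omega$ and $\sqrt NX^\dagger\Omega$ are bounded. Write $[X]\in\mathcal K$ for the class of $\sqrt NX\Omega$. For Hermitian small $X$,
$$\lim N\langle\Omega_j,X\Omega_j\rangle=2\,\mathrm{Re}\langle[X],\xi_j\rangle . \tag{C1}$$

The symmetric Fock space $\mathfrak F(\mathcal K)$ is spanned by exponential vectors, with $\langle e(\zeta),e(\zeta')\rangle=e^{\langle\zeta,\zeta'\rangle}$. We write $|\zeta\rangle=e^{-\|\zeta\|^2/2}e(\zeta)$. The Weyl operators are given by
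$$W(v)e(\zeta)=e^{-\|v\|^2/2+i\langle v,\zeta\rangle}e(\zeta+iv),\qquad\langle\zeta|W(v)|\zeta\rangle=e^{2i\,\mathrm{Re}\langle v,\zeta\rangle-\|v\|^2/2}. \tag{C2}$$

Let $S\subset\mathcal K$ be a finite-dimensional real subspace on which $\mathrm{Im}\langle\cdot,\cdot\rangle$ is nondegenerate. By the Stone–von Neumann theorem, $\mathfrak F(\mathcal K)=L_S\otimes L'$, where the $W(v)$ with $v\in S$ act irreducibly on $L_S$ and trivially on $L'$.

**Lemma 12.** *Suppose that $S$ is spanned by classes of Hermitian small sequences on $A$. Then there are channels $\mathcal A_n$ from $A^{\otimes N}$ to $L_S$ such that, for all $i,j$,*
$$\mathcal A_n\big(\mathrm{Tr}_{A'}|\Omega_i\rangle\langle\Omega_j|^{\otimes N}\big)\to\mathrm{Tr}_{L'}|\xi_i\rangle\langle\xi_j|\qquad\text{in trace norm.}$$

*Proof.* Consider $\psi=(1+z/N)\Omega+\zeta/\sqrt N$, with bounded scalars $z$ and bounded vectors $\zeta\perp\Omega$. The inner product of two such vectors, raised to the power $N$, tends to $\exp(\bar z+z'+\langle\zeta,\zeta'\rangle)$. Identifying $e^ze(\zeta)$ with $\psi^{\otimes N}$ therefore embeds $\mathfrak F(\mathcal K)$ in the ultraproduct of the $N$-copy spaces. This identifies $|\xi_j\rangle$ with $\Omega_j^{\otimes N}$.

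Choose Hermitian small sequences $X(v)$, linear in $v\in S$, with $[X(v)]=v$. Since $\|X(v)\|\to0$, Taylor expansion shows that $e^{iX(v)}$ changes the parameters of $\psi$ according to
$$\zeta\mapsto\zeta+iv+o(1),\qquad z\mapsto z-\tfrac12\|v\|^2+i\langle v,\zeta\rangle+o(1).$$
The errors are uniform for bounded $v$. By (C2), $(e^{iX(v)})^{\otimes N}$ acts on the embedded Fock space as $W(v)$. By uniformity, the same holds after integration against any function in $L^1(S)$.

In a Hermite basis of $L_S$, each matrix unit has the form $|0\rangle\langle a|\otimes1=\int_Sf_a(v)W(v)\,dv$ with a Schwartz function $f_a$. Fix an integer $p$ and put
$$e_a=\int_Sf_a(v)\,(e^{iX(v)})^{\otimes N}dv,\qquad V=\sum_{a\le p}|a\rangle\otimes e_a .$$
These operators are uniformly bounded. On the Fock space, $e_b^\dagger e_a$ acts as $|b\rangle\langle a|\otimes1$. Hence $V^\dagger V$ acts as $P\otimes1$, where $P=\sum_{a\le p}|a\rangle\langle a|$.

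By continuous functional calculus, the contraction $\tilde V=V\max(1,V^\dagger V)^{-1/2}$ acts on the Fock space in the same way as $V$. Consider the channel
$$Z\mapsto\mathrm{Tr}_{A^{\otimes N}}\tilde VZ\tilde V^\dagger+\mathrm{Tr}[(1-\tilde V^\dagger\tilde V)Z]\,|0\rangle\langle0| .$$
Its output lies in a fixed finite-dimensional space. With $\Gamma_{ij}=\mathrm{Tr}_{L'}|\xi_i\rangle\langle\xi_j|$, the outputs converge to $P\Gamma_{ij}P+\mathrm{Tr}[(1-P)\Gamma_{ij}]\,|0\rangle\langle0|$. Let $p\to\infty$ and apply the diagonal argument. ∎

We will also append ancillas $\mathbb C|0\rangle\oplus\mathbb C^d$ in the state $|0\rangle$. For $u\in\mathbb C^d$, the operators
$$Z(u)=N^{-1/2}\big(|u\rangle\langle0|+|0\rangle\langle u|\big) \tag{C3}$$
are Hermitian and small. Their classes have inner products $\langle u,u'\rangle$ and are orthogonal to the original space $\mathcal K$.

### C.2 Conversion of finitely many neighboring states

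Assume (F) and (L), and let $r>0$ be admissible. Then $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$. By Lemma 11, whenever $B(\rho,\rho_g)\to0$ we may assume that $g\to e$, without changing either state.

Take $k=1$, $c=1$, $q=1/2$ and $\epsilon=1$ in (6). By (8) and (9), the left side is at least $(4r-o(1))B(\sigma,\sigma_g)^2$. The right side is $O(B(\rho,\rho_g)^2)$. Using invariance, we obtain
$$B(\sigma_g,\sigma_{g'})\le C\,d(g,g')\qquad\text{for small }d(g,g'). \tag{C4}$$

**Proposition 13.** *Under these assumptions, for every fixed $k$ and $b_0$, as $n\to\infty$,*
$$\sup_{\substack{\mathbf g\in G^k\\h(\mathbf g)\le b_0/\sqrt n}}\ \inf_\Lambda\ \max_j\big\|\Lambda(\rho_{g_j}^{\otimes n})-\sigma_{g_j}^{\otimes\lceil rn\rceil}\big\|_1\to0,$$
*where $\Lambda$ ranges over all channels.*

*Proof.* It suffices to prove convergence for an arbitrary sequence of tuples and an arbitrary free ultrafilter. Put $m=\lceil rn\rceil$ and fix $\varepsilon>0$. We construct a Gaussian family with finitely many modes. We then show that it produces the target, and that the input approximately produces it.

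**Step 1: the input.** Apply Section C.1 to optimal purifications of $\rho$ and $\rho_{g_j}$, with $N=n$. Let $\mathcal V$ be the space of small sequences on the input system. For $X\in\mathcal V$ and $q\in[0,1]$, put
$$\|X\|_q^2=\lim n\|X\|_{\rho,q}^2,\qquad\mu_j(X)=\lim n\,\mathrm{Tr}\,\rho_{g_j}X .$$
For $0<q<1$, define
$$Q(q,c)=\sup_{X\in\mathcal V}\Big\{2\,\mathrm{Re}\sum_jc_j\overline{\mu_j(X)}-\|X\|_q^2\Big\}=\sup_{\|X\|_q\le1}\Big|\sum_jc_j\overline{\mu_j(X)}\Big|^2 .$$
Centered near-optimizers in (4) have $\|X\|_{\rho,q}=O(n^{-1/2})$, by (A1). The diagonal argument therefore gives
$$Q(q,c)\ge\inf_{\epsilon>0}\lim nJ^q_\epsilon(\rho;\mathbf g,c). \tag{C5}$$

**Step 2: the environment of the target.** By (L) and (C4), the operators $x_j=x_{g_j}$ satisfy (7) with $\ell=m^{-1/2}$. Multiply $1+x_j$ by a scalar so that $\Omega_j=(1+x_j)\sqrt\sigma$ is a unit Hilbert–Schmidt vector with nonnegative overlap with $\Omega=\sqrt\sigma$. The scalar is $1+O(\ell)$ and has modulus $1+o(\ell)$, so (7) is preserved. By (2), the system marginal of $\Omega_j^{\otimes m}$ differs from $\sigma_{g_j}^{\otimes m}$ by $o(1)$.

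Apply Section C.1 to these vectors with $N=m$. This time $A$ is the *environment*, which acts by right multiplication. From now on, $\mathcal K$ and $\xi_j$ refer to the target.

Let $\mathcal S\subset\mathcal K$ be the real space of classes of Hermitian small sequences on the environment. Write $\xi_c=\sum_jc_j\xi_j$. For $v_1,v_2\in\mathcal S$ and $q\in[0,1]$, put
$$\Theta(q,c;v)=q\|\xi_c+v_1+iv_2\|^2+(1-q)\|\xi_{\bar c}-v_1+iv_2\|^2,\qquad\Theta_*=\inf_v\Theta .$$

Let $0<q<1$, and let $Y=Y_1+iY_2$ be the operator in (B1) for $a=\sum c_jx_j$ and $b=\sum c_jx_j^\dagger$. After centering, its Hermitian parts $Y_1,Y_2$ are small. Projecting the vectors in (B1) onto $\Omega^\perp$ gives
$$\Theta_*(q,c)\le q(1-q)\lim mJ^q_\infty(\sigma,\Delta_0).$$
Combining (8), (6) and (C5), we obtain
$$\Theta_*(q,c)\le q(1-q)\,Q(q,c). \tag{C6}$$

We next reduce to finitely many environment operators, uniformly in $q$. As an infimum of affine functions of $q$, the function $\Theta_*$ is concave and upper semicontinuous. It is therefore continuous on the closed interval $[0,1]$. In $c$ it is a uniformly bounded quadratic form, so it is jointly continuous. By compactness, finitely many pairs $v$ attain $\Theta_*$ to within $\varepsilon$ on all of $[0,1]\times\{|c|=1\}$.

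List the vectors in these pairs as $v^1,\dots,v^{2d}$. Append an ancilla to the environment, and replace $v^a$ by $v^a+t[Z(u_a)]$, where the $u_a$ form a real basis of $\mathbb C^d$. The matrix of imaginary parts of their inner products is nonsingular for all but finitely many $t$.

Choose such a $t$ sufficiently small, and let $S$ be the real span of the new vectors. By (C6) and homogeneity,
$$\inf_{v_1,v_2\in S}\Theta(q,c;v)\le q(1-q)Q(q,c)+2\varepsilon|c|^2\qquad(0<q<1,\ c\in\mathbb C^k). \tag{C7}$$

**Step 3: a Gaussian family that produces the target.** Let $\mathcal K_0$ be the complex span of $S$ and the $\xi_j$, and put
$$S'=\{w\in\mathcal K_0:\mathrm{Im}\langle w,v\rangle=0\text{ for all }v\in S\}.$$
Then $\mathcal K_0=S\oplus S'$ as a real symplectic space, and $\mathfrak F(\mathcal K_0)=L_S\otimes L_{S'}$. Let $\gamma_j$ be the marginal of $|\xi_j\rangle$ on $L_{S'}$.

Let $V_n$ be a Stinespring isometry for the channel of Lemma 12, from the environment to $L_S$. By that lemma, the unit vectors
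$$k^{-1/2}\sum_j|j\rangle\otimes|\xi_j\rangle\qquad\text{and}\qquad k^{-1/2}\sum_j|j\rangle\otimes V_n\Omega_j^{\otimes m}$$
have asymptotically equal marginals on $\mathbb C^k\otimes L_S$.

By Uhlmann's theorem, an isometry acting only on $L_{S'}$ maps the first vector to within $o(1)$ of the second. Its output consists of the target systems and the Stinespring ancilla, which we enlarge if necessary. Discarding that ancilla gives channels $\mathcal B_n$ with
$$\|\mathcal B_n(\gamma_j)-\sigma_{g_j}^{\otimes m}\|_1\to0\qquad(j=1,\dots,k). \tag{C8}$$

**Step 4: comparison with the input.** Let $\mathcal W$ be the formal complexification of $S'$. For $w=(w_1,w_2)\in\mathcal W$, put $w^\pm=w_1\pm iw_2\in\mathcal K_0$, and define
$$\|w\|_q^2=(1-q)\|w^+\|^2+q\|w^-\|^2,\qquad\mu_j'(w)=\langle\xi_j,w^+\rangle+\langle w^-,\xi_j\rangle .$$
Inner products between $S$ and $S'$ are real. Hence, for any $v_1,v_2\in S$,
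$$\sum_jc_j\overline{\mu_j'(w)}=\langle w^+,\xi_c+v_1+iv_2\rangle+\langle\xi_{\bar c}-v_1+iv_2,w^-\rangle .$$
The Cauchy–Schwarz inequality and (C7) give
$$\Big|\sum_jc_j\overline{\mu_j'(w)}\Big|^2\le\|w\|_q^2\left[Q(q,c)+\frac{2\varepsilon|c|^2}{q(1-q)}\right]. \tag{C9}$$

To absorb the last term, temporarily give each copy of $\rho_{g_j}$ an ancilla in the state
$$\sqrt{1-2\varepsilon/n}\,|0\rangle+\sqrt{2\varepsilon/n}\,|j\rangle,$$
with reference state $|0\rangle$. All $n$ ancillas together are within $2\sqrt{2\varepsilon}$ of a fixed state in trace norm.

Let $\mathcal V$ and $\mu$ now refer to the enlarged input. Optimizing over the ancilla operators $n^{-1/2}(|u\rangle\langle0|+|0\rangle\langle u'|)$ shows that the new value of $Q$ is at least the bracket in (C9). These operators also make $\mu:\mathcal V\to\mathbb C^k$ surjective. Separation in $\mathbb C^k$ now turns (C9) into
$$\inf\{\|X\|_q:\mu(X)=\mu'(w)\}\le\|w\|_q\qquad(w\in\mathcal W,\ 0<q<1). \tag{C10}$$

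We claim that a single linear map $T:\mathcal W\to\mathcal V$ satisfies
$$\mu\circ T=\mu',\qquad\|Tw\|_0\le\|w\|_0,\qquad\|Tw\|_1\le\|w\|_1 . \tag{C11}$$
Let $\mathcal C$ be the set of pairs of Hermitian forms on $\mathcal W$ that dominate $(\|T\cdot\|_0^2,\|T\cdot\|_1^2)$ for some linear $T$ with $\mu\circ T=\mu'$. This set is nonempty, convex and upward closed.

Suppose that $(\|\cdot\|_0^2,\|\cdot\|_1^2)$ is not in the closure of $\mathcal C$. It is then strictly separated from $\mathcal C$ by a pair of positive semidefinite matrices $A_0,A_1$. Since the forms in $\mathcal C$ are nonnegative, we may perturb both matrices to be positive definite. Simultaneous diagonalization gives a basis $(w_a)$ of $\mathcal W$ and numbers $q_a\in(0,1)$ with
$$A_0=\sum_a(1-q_a)w_aw_a^\dagger,\qquad A_1=\sum_aq_aw_aw_a^\dagger .$$
The separation then reads $\inf_T\sum_a\|Tw_a\|_{q_a}^2>\sum_a\|w_a\|_{q_a}^2$. Since the $Tw_a$ can be chosen independently, this contradicts (C10). Thus (C11) holds with arbitrarily small errors, and the diagonal argument makes it exact.

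Finally, replace $Tw$ by $\frac12(Tw+(T\bar w)^\dagger)$, where $\bar w=(w_1,-w_2)$. This preserves (C11) and makes $Tw$ Hermitian for $w\in S'$.

**Step 5: producing the Gaussian family.** By (C11), the form $\|w\|_0^2-\|Tw\|_0^2$ is nonnegative. It therefore equals $|u(w)|^2$ for a linear map $u$ into a finite-dimensional Hilbert space. Append one more ancilla to the input and, using (C3), put
$$X(w)=Tw+Z(u(w))\qquad(w\in S').$$
These Hermitian small sequences satisfy
$$\langle[X(w)],[X(w')]\rangle=\langle w,w'\rangle,\qquad\mu_j(X(w))=2\,\mathrm{Re}\langle w,\xi_j\rangle .$$
Apply Lemma 12 to them. By (C1) and (C2), the limiting output for the $j$-th input has the characteristic function of $\gamma_j$. It therefore equals $\gamma_j$.

Compose these channels with $\mathcal B_n$ from (C8), and replace the temporary ancillas of Step 4 by $|0\rangle$. The limiting error is at most $2\sqrt{2\varepsilon}$. Since $\varepsilon$ was arbitrary, the proposition follows. ∎

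## Appendix D. From local to covariant conversion

**Lemma 14.** *Assume (D). For every compact $K\subset G$ and $\varepsilon\in(0,1)$, there is a constant $b_0$ with the following property. For all large $l$, some measurement on $l$ copies, with finitely many outcomes $\hat g\in K$, satisfies*
$$\Pr\nolimits_g\big[d(\hat g,g)>b_0/\sqrt l\big]\le4\varepsilon\qquad\text{for all }g\in K .$$

*Proof.* Use the rescaled distance $d_l=\sqrt l\,d$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $K$. By (2), replacing $g$ by a nearest point of $\mathcal N$ changes probabilities by at most $\varepsilon$.

By (D) and compactness, a ball of radius $u\ge1$ contains at most $Cu^p$ points of $\mathcal N$, with $C,p$ independent of $l$. The fidelity $F_{xy}=\|\sqrt{\rho_x}\sqrt{\rho_y}\|_1^l$ is at most $e^{-d_l(x,y)^2/2}$. Hence there is $L\ge1$, independent of $l$, with
$$\sum_{y\in\mathcal N:\ d_l(x,y)>L}F_{xy}\le\varepsilon\qquad(x\in\mathcal N).$$
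By the minimax theorem, it suffices to achieve average failure probability $2\varepsilon$ for each prior $\pi$ on $\mathcal N$.

We split the support of $\pi$ by the standard ball-growing procedure. Choose a remaining point $x$ of largest weight, and let $m_j$ be the remaining mass within distance $jL$ of it. For $j\ge1$ we have $\pi_x\le m_j\le C(jL)^p\pi_x$. Therefore $m_{j+1}\le(1+\varepsilon)m_j$ for some $j\le j_0$, where $j_0$ is independent of $l$ and $\pi$.

Make the ball of radius $jL$ a cluster, discard the next shell of width $L$, and repeat with the remaining points. The discarded mass is at most $\varepsilon$, and distinct clusters are more than $L$ apart.

Let $\omega_a=\sum_{x\in a}\pi_x\rho_x^{\otimes l}$ for each cluster $a$. The Barnum–Knill bound [19] states that weighted states $\omega_a$ can be discriminated with error at most $\sum_{a\ne a'}\|\sqrt{\omega_a}\sqrt{\omega_{a'}}\|_1$. It extends to separable spaces by finite-rank approximation.

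Write $\omega_a=Z_aZ_a^\dagger$, where $Z_a$ is the block row with entries $(\pi_x\rho_x^{\otimes l})^{1/2}$. Then $\|\sqrt{\omega_a}\sqrt{\omega_{a'}}\|_1=\|Z_a^\dagger Z_{a'}\|_1$. By the triangle inequality, the error is at most
$$\sum_{d_l(x,y)>L}\sqrt{\pi_x\pi_y}\,F_{xy}\le\varepsilon .$$
Reporting the center of the identified cluster proves the lemma with $b_0=j_0L+1$. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to show that $r'$ is achievable whenever $0<r'<r$ and $r$ is admissible. Fix $\varepsilon>0$, and choose $\beta>0$ with $r(1-\beta)>r'$.

First we convert uniformly over a compact set $K\subset G$, without requiring covariance. Given $n-l_0$ copies of $\rho_g$ with $g\in K$, apply Lemma 14 to $l=\lfloor\beta n\rfloor$ of them. Undo the estimate $\hat g$ on the others. Except with probability $4\varepsilon$, the residual element $\hat g^{-1}g$ lies in the $d$-ball of radius $b_0/\sqrt l$ about $e$.

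By (D), this ball has an $\varepsilon/\sqrt n$-net whose size is bounded independently of $n$. Proposition 13 supplies a channel on the remaining copies with error $o(1)$ on the net. By (2) and (C4), its error on the whole ball is at most $C\varepsilon+o(1)$. Apply this channel, restore $\hat g$ on the output, and discard surplus copies. We obtain channels $\Lambda_n$ with
$$\sup_{g\in K}\big\|\Lambda_n(\rho_g^{\otimes(n-l_0)})-\sigma_g^{\otimes\lceil r'n\rceil}\big\|_1\le C\varepsilon+o(1),$$
where $C$ is independent of $K$ and $\varepsilon$.

To obtain exact covariance, we measure a reference frame, as in [4]. Apply the POVM $M$ from (F) to the other $l_0$ copies. On outcome $g_0$, act by $g_0^{-1}$ on the unmeasured copies, apply $\Lambda_n$, and act by $g_0$ on the output. The resulting channel is covariant because $M$ is.

On the input $\rho^{\otimes n}$, the distribution of $g_0$ does not depend on $n$. Since $G$ is $\sigma$-compact, we can choose $K$ in advance so that $g_0^{-1}\in K$ with probability at least $1-\varepsilon$. The total error is then at most $(C+2)\varepsilon+o(1)$. Letting $\varepsilon\to0$ sufficiently slowly shows that $r'$ is achievable. ∎
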